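\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{mathtools,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{{\scriptscriptstyle\mathsf{F}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\Near}{Near}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title{Generalized matrix nearness problems of fixed rank}
\author{Claude}
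\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the complexity of minimizing the Schatten $p$-norm of $A-BXC$ over matrices $X$ of rank at most $r$, for rational $n\times n$ data, any fixed $r\ge1$, and any fixed rational $p\ge1$. If $p$ is an even integer, relative accuracy $\varepsilon$ can be reached in time polynomial in the input length and $\log(1/\varepsilon)$. For every other $p$, the nuclear norm included, this task is NP-hard, already for $r=1$, $C=I$, and diagonal $A$. For these $p$ we give an algorithm whose running time is $\exp(O(\log^3(n/\varepsilon)))$ times a polynomial in the input length. Under the exponential time hypothesis the cube cannot be lowered: accuracy $1/n$ costs $n^{\Theta(\log^2 n)}$. Under the same hypothesis, the degree of the polynomial for even $p$ must grow linearly with $p$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

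This article takes up the rank constrained \emph{generalized matrix nearness problem} in the form studied by Wang, Li, and Lim \cite{WLL}:
\begin{equation}\label{eq:near}
\min_{\rank(X)\le r}\ \norm{A-BXC}_{\sigma,p},
\end{equation}
where $\norm{\,\cdot\,}_{\sigma,p}$ is the Schatten $p$-norm. Singular value decompositions solve it in three cases:
\begin{enumerate}[\upshape(a)]
\item $B=C=I$ and any $p$, by Mirsky's theorem \cite{Mirsky};
\item the Frobenius norm $p=2$, in closed form \cite{Sondermann,FT,LL};
\item the spectral norm $p=\infty$, after a search over one parameter \cite{SR} (see \cite{KW} for fast algorithms when $C=I$).
\end{enumerate}
A rank-one example in \cite{WLL} shows that the minimizer of \eqref{eq:near} depends on $p$. The same article proposes an iteration for all $p$ and tests it with $p=1$, $\frac32$, and $\infty$. We ask how well any algorithm can do when the rank $r$ is fixed, as it is in that example.

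The answer depends on the arithmetic of $p$. Let the data be rational $n\times n$ matrices of total bit length $b$, let $\varepsilon$ be the required relative accuracy, and put $L=\log(n/\varepsilon)$. For fixed $r$ and fixed rational $p\in[1,\infty)$, the problem can be solved in time
\[
\begin{cases}
(b+L)^{O(p)} & \text{if $p$ is an even integer},\\
e^{O(L^3)}\,b^{O(1)} & \text{otherwise}.
\end{cases}
\]
Under the exponential time hypothesis (ETH), neither $O(p)$ nor $O(L^3)$ can be replaced by a quantity of smaller order. Thus the rank-one problem is tractable for $p=4$, whereas it is intractable for $p=1$, $\frac32$, $3$, and $4.01$.

Some earlier work should be mentioned; see \cite{NP} for a survey of nearness problems. Rank-one approximation is NP-hard in weighted Frobenius norms \cite{GG} and in the entrywise $1$-norm \cite{GV}, but these norms are not orthogonally invariant. Closest to our reduction is Shu's recent proof \cite{Shu} that the unbalanced Procrustes problem is NP-hard. It passes through the maximization of $y^\tp Py+\norm{(I-yy^\tp)C}_{\sigma,1}$ over unit vectors $y$. We also work with residuals of the form $(I-uu^\tp)A$, but our norm is minimized, there is no free quadratic term, and we need the exact order of the precision lost. A distinction between even and other $p$ is known for estimating Schatten norms of sparse matrices in data streams \cite{LW}. We know of no earlier lower bound for \eqref{eq:near} at fixed rank. Our results are described next.

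\subsection{Algebraic solutions}

Write $X=FG^\tp$ with $F,G\in\R^{n\times r}$. For even $p$, the $p$th power of the objective is a polynomial in $O(p)$ quadratic forms in $(F,G)$, however large $n$ is. For other $p$, rational approximation of $x^{p/2}$ shows that $O(L^2)$ quadratic forms determine it to the required accuracy. Equations in $k$ quadratic forms can be solved in time roughly $n^{O(k)}$ \cite{GP}. This gives both running times above (Theorem~\ref{thm:upper}).

\subsection{Nonexistence of faster algorithms}

Our main result is that all of these quadratic forms are needed. If $p$ is not an even integer, then any $k$ quadratic forms can be planted in a rank-one instance of \eqref{eq:near}, at a cost of only $O(\sqrt k)$ digits of precision. We deduce the following for every fixed $r\ge1$ and every such rational $p$, even with $C=I$ and $A$ diagonal (Theorem~\ref{thm:lower}).
\begin{enumerate}[\upshape(i)]
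\item No algorithm is polynomial in $b$ and $\log(1/\varepsilon)$, unless $\mathrm{P}=\mathrm{NP}$.
\item No algorithm is polynomial in $b$ and $1/\varepsilon$, unless $\mathrm{FPT}=\mathrm{W}[1]$.
\item Accuracy $\varepsilon=1/n$ cannot be reached in time $n^{o(\log^2n)}\,b^{O(1)}$, unless ETH fails.
\end{enumerate}
The same construction gives the lower bound for even $p$ (Theorem~\ref{thm:even}).

\subsection{Iterative algorithms}

Suppose again that $p$ is not an even integer. Under ETH, no iteration with polynomial cost per step can guarantee relative error $b^{O(1)}j^{-c}$ after $j$ steps, for any $c>0$. Among guarantees of the form $b^{O(1)}\exp(-(\log j)^\kappa)$, the best possible exponent is $\kappa=1/3$. We prove this in Section~\ref{sec:iter} and compare it with the convergence theorem of \cite{WLL}.

\section{Conventions and notations}

After padding with zeros we may assume that $A,B,C$ are all $n\times n$, with $n\ge2$. The singular values of $E$ are $\sigma_1(E)\ge\dots\ge\sigma_n(E)$, and
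\[
\norm{E}_{\sigma,p}^p=\sum_{i=1}^n\sigma_i(E)^p=\tr\bigl((E^\tp E)^{s}\bigr),\qquad s\coloneqq p/2,\qquad a\coloneqq\lfloor s\rfloor .
\]
The letters $s$ and $a$ keep this meaning throughout, and $p\in[1,\infty)$ is always rational. We say that $p$ is \emph{even} if it is an even integer. Vector norms are written $\norm{\,\cdot\,}_1$ and $\norm{\,\cdot\,}_2$, and the Frobenius norm is written $\norm{\,\cdot\,}_\F$.

The minimum in \eqref{eq:near} is attained \cite[Proposition~5.4]{WLL}. We denote it by $\opt_p(A,B,C)$, or just $\opt_p$. The problem $\Near(p,r)$ is the following: given $A,B,C\in\Q^{n\times n}$ of total bit length $b\ge n^2$, and given $\varepsilon\in\{\frac12,\frac13,\dots\}$, find $X\in\Q^{n\times n}$ with
\[
\rank(X)\le r,\qquad \norm{A-BXC}_{\sigma,p}\le(1+\varepsilon)\opt_p .
\]
Algorithms are deterministic and time is counted in bit operations. Implied constants may depend on $p$ and $r$ unless we say otherwise.

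We use some standard facts freely. Linear algebra over $\Q$ takes polynomial time. The nonzero singular values of a rational matrix of bit length $b$ are at least $2^{-b^{O(1)}}$. Its singular values, and hence its Schatten norms, can be computed to $m$ bits in time $(b+m)^{O(1)}$.

By \cite{IPZ}, ETH implies that there is a $c_0>0$ such that $3$-colorability of graphs with $\nu$ vertices cannot be decided in time $O(2^{c_0\nu})$. This is the only form in which we use it. Deciding whether a graph has a $k$-clique is NP-complete, and is $\mathrm W[1]$-complete with parameter $k$ \cite{Cygan}.

\section{Algebraic solutions}\label{sec:upper}

We rely on the following result of Grigoriev and Pasechnik, which extends work of Barvinok \cite{Barvinok}. Solvers for polynomial systems have been used in a similar way for trust region problems \cite{Bienstock} and for weighted low-rank approximation \cite{RSW}.

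\begin{theorem}[{\cite[Theorem~1.2]{GP}}]\label{thm:GP}
Let $q:\R^m\to\R^k$ be a quadratic map and $P$ a polynomial of degree at most $d$ in $k$ variables, where $d,m\ge2$. Suppose their coefficients are rational, of total bit length $\beta$. In time $(dm)^{O(k)}\beta^{O(1)}$, with absolute constants, one can decide whether $P(q(x))=0$ has a real solution and, if so, compute a real univariate representation of one.
\end{theorem}

Such a representation gives the coordinates as rational functions of a specified real root of an integer polynomial. From it the coordinates can be computed to any number of binary places, in time polynomial in that number and in the length of the representation \cite{BPR}.

\subsection{Reduction to few quadratic forms}

Consider rational functions
\begin{equation}\label{eq:rho}
\rho(x)=\rho_0(x)+\sum_{j=1}^J\frac{c_j}{x+t_j},\qquad \rho_0\in\Q[x],\quad \deg\rho_0\le a,\quad c_j,t_j\in\Q,\quad t_j>0 .
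\end{equation}

\begin{lemma}[Few quadratic forms]\label{lem:few}
Let $\rho$ be as in \eqref{eq:rho}. For $F,G\in\R^{n\times r}$ put $E=A-BFG^\tp C$. There are a vector $q=q(F,G)$ of $O(a+J+1)$ quadratic forms and polynomials $P_0,P_1,P_2$ of degree $O(a+J+1)$, all with rational coefficients, such that for all $F,G$,
\[
\norm{E}_\F^2=P_0(q),\qquad \tr\rho(E^\tp E)=\frac{P_1(q)}{P_2(q)},\qquad P_2(q)>0 .
\]
The implied constants depend only on $r$.
\end{lemma}

\begin{proof}
Put $U=BF$, $V=C^\tp G$, and $M=A^\tp A$. Then
\[
E^\tp E=M+W\Omega W^\tp,\qquad W=[A^\tp U,\ V]\in\R^{n\times2r},\qquad
\Omega=\begin{bmatrix}0&-I\\-I&U^\tp U\end{bmatrix}.
\]
Let $R_j=(M+t_jI)^{-1}$, and let $q$ list the entries of
\[
U^\tp U,\qquad W^\tp M^iW\quad(0\le i\le a),\qquad W^\tp R_jW,\quad W^\tp R_j^2W\quad(1\le j\le J).
\]
These are quadratic forms because $U$ and $W$ are linear in $(F,G)$. Expanding $(M+W\Omega W^\tp)^i$ and using cyclicity of the trace shows that $\tr((E^\tp E)^i)$ is a polynomial in $q$ of degree at most $2i$, for $i\le a+1$. By the Woodbury identity,
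\[
\tr\bigl((E^\tp E+t_jI)^{-1}\bigr)=\tr R_j-\tr\bigl((I+\Omega W^\tp R_jW)^{-1}\Omega W^\tp R_j^2W\bigr).
\]
By Cramer's rule this is a rational function of $q$ of degree $O(r)$, with denominator
\[
\det(I+\Omega W^\tp R_jW)=\frac{\det(E^\tp E+t_jI)}{\det(M+t_jI)}>0 .
\]
Take $P_2$ to be the product of these $J$ denominators.
\end{proof}

For even $p$ we may take $\rho(x)=x^s$ and $J=0$. For other $p$ we use the root-exponential convergence discovered by Newman \cite{Newman}, in the standard form given by the trapezoidal rule \cite{TW}.

\begin{lemma}[Rational approximation]\label{lem:rat}
Suppose $p$ is not even and $0<\eta\le\frac12$. In time polynomial in $\log(1/\eta)$ one can find $\rho$ as in \eqref{eq:rho} with $J=O(\log^2(1/\eta))$ and $\lvert\rho(x)-x^s\rvert\le\eta$ on $[0,1]$.
\end{lemma}

\begin{proof}
Let $\alpha=s-a\in(0,1)$. The function $\varphi(v)=e^{\alpha v}/(1+e^v)$ has Fourier transform $\pi/\sin(\pi(\alpha-\mathrm i\omega))$, whose modulus is at most $\pi/\sinh(\pi\lvert\omega\rvert)$. Apply Poisson summation to $h\sum_j\varphi(jh-\log x)$ and multiply by $x^\alpha$. This gives, uniformly for $x\in[0,1]$ and $0<h\le2$,
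\[
\frac{h\sin\pi\alpha}{\pi}\sum_{j\in\mathbb Z}\frac{e^{\alpha jh}\,x}{x+e^{jh}}=x^\alpha+O(e^{-2\pi^2/h}).
\]
Take $h=1/\log(1/\eta)$. The $j$th summand lies between $0$ and $\exp(-\min(\alpha,1-\alpha)\lvert j\rvert h)$, so all but $O(\log^2(1/\eta))$ terms may be dropped at a cost of $O(\eta)$. Rounding the remaining weights and nodes to rationals with relative error $\eta$ costs another $O(\eta)$. Multiply by $x^a$, expand in partial fractions, and rescale $\eta$ by a constant.
\end{proof}

\subsection{Algorithm for fixed rank}

With two extra variables $z_1,z_2$, the conditions $\norm E_\F\le1$ and $\tr\rho(E^\tp E)\le T$ become the single equation
\begin{equation}\label{eq:system}
\bigl(P_0(q)+z_1^2-1\bigr)^2+\bigl(P_1(q)+(z_2^2-T)P_2(q)\bigr)^2=0 .
\end{equation}
Its left side is a polynomial in the quadratic forms $q$, $z_1^2$, $z_2^2$, so Theorem~\ref{thm:GP} applies.

\begin{algorithm}[htb]
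\caption{Generalized rank-$r$ nearness in the Schatten $p$-norm}\label{alg}
\begin{algorithmic}[1]
\Require $A,B,C\in\Q^{n\times n}$ and $\varepsilon$;
\State if $A=BB^\dagger AC^\dagger C$ and $\rank(A)\le r$, return $B^\dagger AC^\dagger$;
\State scale $A$ by a power of two so that $1/(8n)\le\opt_2\le1/(2n)$;
\State set $\eta=\varepsilon/\bigl(6n(8n^2)^{\lceil p\rceil}\bigr)$;
\State set $\rho(x)=x^s$ if $p$ is even, and take $\rho$ from Lemma~\ref{lem:rat} otherwise;
\State by bisection on $[-1,2]$, find $T$ such that \eqref{eq:system} is solvable for $T$ but not for $T-\eta$;
\State compute a solution of \eqref{eq:system} and round $F,G$ to rational matrices;
\Ensure $FG^\tp$, with the scaling undone.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bounds]\label{thm:upper}
Fix $r\ge1$ and a rational $p\in[1,\infty)$, and let $L=\log(n/\varepsilon)$. Algorithm~\ref{alg} solves $\Near(p,r)$ in time
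\begin{enumerate}[\upshape(a)]
\item $(pn)^{O(p)}(b+L)^{O(1)}$ if $p$ is even, with constants depending only on $r$;
\item $e^{O(L^3)}\,b^{O(1)}$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\widehat A=BB^\dagger AC^\dagger C$. The closed-form solution for $p=2$ \cite{FT} gives
\[
\opt_2^2=\norm{A-\widehat A}_\F^2+\sum_{i>r}\sigma_i(\widehat A)^2 .
\]
So line~1 handles the case $\opt_2=0$, and line~2 takes polynomial time. After scaling, the usual comparisons between Schatten norms give
\[
1/(8n^2)\le\opt_p\le\tfrac12,\qquad \norm{E_*}_\F\le\sqrt n\,\opt_2\le1,
\]
where $E_*$ is an optimal residual for \eqref{eq:near}.

Whenever $\norm E_\F\le1$, we have $\lvert\tr\rho(E^\tp E)-\norm E_{\sigma,p}^p\rvert\le n\eta$. Hence \eqref{eq:system} is unsolvable for $T=-1$ and solvable for all $T\ge\opt_p^p+n\eta$. The exact solution found in line~6 therefore satisfies
\[
\norm E_{\sigma,p}^p\le\opt_p^p+3n\eta\le(1+\varepsilon/2)\opt_p^p .
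\]
We round $F,G$ finely enough that $E$ moves by at most $\varepsilon/(16n^2)$ in the Schatten $p$-norm. The output has rank at most $r$ and the required accuracy.

There are $O(pL)$ calls to Theorem~\ref{thm:GP}, each with $m=2nr+2$ and $d,k=O(p+J)$. The polynomials can be written out in time $d^{O(k)}(b+L)^{O(1)}$. For even $p$ we have $J=0$, which gives (a). Otherwise $J=O(L^2)$, and $(dm)^{O(k)}=(nL)^{O(L^2)}=e^{O(L^3)}$, which gives (b).
\end{proof}

\section{Norm dependence of the complexity}\label{sec:lower}

We first encode the $k$-clique problem with $k+3$ quadratic forms. We then make quadratic forms control the singular values of a residual in \eqref{eq:near}. Neither step involves $p$. The last step measures how much of this control is visible to the Schatten $p$-norm.

\subsection{Cliques and quadratic forms}

Maximizing a sum of squares of quadratic forms on the sphere is NP-hard \cite{Nesterov}. We need a version in which the number of forms depends only on the size of the clique, and we need it for minimization as well.

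\begin{lemma}[Encoding cliques]\label{lem:clique}
Let $\mathcal G$ be a graph on $\{1,\dots,N\}$, let $2\le k\le N$, and let $\gamma=(416N^{12})^{-2}$. For each of (a) and (b) below, one can construct in time polynomial in $N$ a nonzero subspace $\mathbb L\subseteq\R^D$ with a rational basis, and rational quadratic forms $g=(g_1,\dots,g_{k+3})$ with $\lvert g_j(y)\rvert\le\norm y_2^2$ on $\R^D$, that have the stated property.
\begin{enumerate}[\upshape(a)]
\item If $\mathcal G$ has a $k$-clique, then $\norm{g(y)}_2=1$ for some unit $y\in\mathbb L$. If not, then $\norm{g(y)}_2^2\le1-\gamma$ for every unit $y\in\mathbb L$.
\item If $\mathcal G$ has a $k$-clique, then $g(y)=0$ for some unit $y\in\mathbb L$. If not, then $\norm{g(y)}_2^2\ge\gamma$ for every unit $y\in\mathbb L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal I$ consist of a symbol $*$ and all tuples $(i,j,v,w)$ with $1\le i<j\le k$ and $v,w$ adjacent in $\mathcal G$. Then $\lvert\mathcal I\rvert\le N^4$. Let $\mathbb L_1$ be the space of all $z=(z_0,\dots,z_{k+1})$, with $z_i\in\R^{\mathcal I}$, such that
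\begin{align}
z_i(e)=\frac v{N^2}z_0(e),\quad z_j(e)&=\frac w{N^2}z_0(e)&&\text{for all }e=(i,j,v,w)\in\mathcal I,\label{eq:L1}\\
\sum_{v,w}z_0(i,j,v,w)&=z_0(*)&&\text{for all }1\le i<j\le k.\label{eq:L2}
\end{align}
It is nonzero because $z_{k+1}$ is unconstrained. Let $f=(f_1,\dots,f_{k+1})$, where $f_i(z)=2z_0^\tp z_i$.

Suppose $v_1,\dots,v_k$ is a clique. Let $z_0$ be the indicator vector of the set consisting of $*$ and the tuples $(i,j,v_i,v_j)$. Let $c\in\R^{k+1}$ be a unit vector with $c_i=v_i/N^2$ for $i\le k$, and put $z_i=c_iz_0$. Then $z\in\mathbb L_1$ and
\begin{equation}\label{eq:yes}
f(z)=\norm z_2^2\,c .
\end{equation}

Suppose there is no $k$-clique, and let $z\in\mathbb L_1$ be a unit vector. For $i\ge1$ write $z_i=c_iz_0+h_i$ with $h_i\perp z_0$, and put $h=(\sum_i\norm{h_i}_2^2)^{1/2}$. For $i\le k$ let $v_i$ be a vertex minimizing $\lvert v_i/N^2-c_i\rvert$. Every other vertex $v$ has $\lvert v/N^2-c_i\rvert\ge1/(2N^2)$. So \eqref{eq:L1} gives
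\[
\lvert z_0(i,j,v,w)\rvert\le2N^2h\qquad\text{whenever }(v,w)\ne(v_i,v_j).
\]
For some $i<j$ the vertices $v_i,v_j$ are equal or nonadjacent. Equation \eqref{eq:L2} for that pair gives $\lvert z_0(*)\rvert\le2N^4h$. The same equation for the other pairs bounds each remaining entry of $z_0$ by $4N^4h$. Hence
\[
h^2\ge\eta\alpha,\qquad\text{where }\alpha=\norm{z_0}_2^2,\quad\eta=1/(16N^{12}).
\]
Since $\norm{f(z)}_2^2=4\alpha^2\norm c_2^2=4\alpha(1-\alpha-h^2)$, we obtain
\begin{equation}\label{eq:no}
1-\norm{f(z)}_2^2\ge(1-2\alpha)^2+\eta(2\alpha)^2\ge\frac\eta{1+\eta}\ge\frac\eta2 .
\end{equation}
This proves (a), with $\mathbb L=\mathbb L_1$ and $g=(f,0,0)$.

For (b), let $\mathbb L=\mathbb L_1\times\R\times\R^{k+1}$, and for $y=(z,\zeta_0,\zeta)$ put
\[
g(y)=\bigl(f(z)-\zeta_0\zeta,\ \norm z_2^2-\zeta_0^2,\ \norm z_2^2-\norm\zeta_2^2\bigr).
\]
If there is a clique, then \eqref{eq:yes} gives a nonzero solution of $g(y)=0$, with $\zeta_0=\norm z_2$ and $\zeta=\zeta_0c$. Otherwise let $y\in\mathbb L$ be a unit vector and put $\beta=\norm{g(y)}_2$. The last two forms give $\norm{\zeta_0\zeta}_2\ge\norm z_2^2-\beta$, and \eqref{eq:no} gives $\norm{f(z)}_2\le(1-\eta/4)\norm z_2^2$. Therefore $\beta\ge\eta\norm z_2^2/4-\beta$, and so
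\[
1=\norm y_2^2\le3\norm z_2^2+2\beta\le26\beta/\eta .
\]
Thus $\beta^2\ge(\eta/26)^2=\gamma$.
\end{proof}

\subsection{Prescribing the singular values of the residual}

Given an integer $K\ge1$ and a rational $\xi\in(0,1)$, define interlacing nodes
\[
\lambda_i=\xi^{2i}\quad(0\le i\le K),\qquad\tau_j=\xi^{2j-1}\quad(1\le j\le K).
\]
For $x\in\R^K$ let
\begin{equation}\label{eq:psi}
\psi_x(t)=\sum_{j=1}^K\frac{x_j\tau_j^2}{t+\tau_j^2}.
\end{equation}
For $t>0$ we have $\lvert\psi_x(t)\rvert\le\norm x_1\min(1,1/t)$. For $t>1$ we have the expansion
\begin{equation}\label{eq:moments}
\psi_x(t)=\sum_{i\ge1}m_i(x)\,t^{-i},\qquad m_i(x)=(-1)^{i-1}\sum_{j=1}^Kx_j\tau_j^{2i}.
\end{equation}

The next proof combines two classical devices: the residue formula for a compression with prescribed interlacing eigenvalues, and Naimark's dilation.

\begin{proposition}[Realization]\label{prop:real}
Fix $r\ge1$. Let $\mathbb L\subseteq\R^D$ be a nonzero subspace given by a rational basis. Let $x(y)\in\R^K$ be a vector of rational quadratic forms with $\norm{x(y)}_1<1-\xi^2$ for every unit $y\in\R^D$. In polynomial time one can construct rational square matrices $A$, $B$, $A_0$ with the following properties. The matrices $A$ and $A_0$ are diagonal, with entries in $\{0,1,\xi,\dots,\xi^{2K}\}$. To each unit $y\in\mathbb L$ corresponds a matrix $E_y$ with
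\begin{equation}\label{eq:det}
\det(tI+E_y^\tp E_y)=\bigl(1+\psi_{x(y)}(t)\bigr)\det(tI+A_0^2),
\end{equation}
and for every $p$,
\begin{equation}\label{eq:opt}
\opt_p(A,B,I)=\min\{\norm{E_y}_{\sigma,p}:y\in\mathbb L,\ \norm y_2=1\}.
\end{equation}
\end{proposition}

\begin{proof}
Write
\[
\phi(t)=\frac{\prod_{j=1}^K(t+\tau_j^2)}{\prod_{i=0}^K(t+\lambda_i^2)}=\sum_{i=0}^K\frac{\omega_i}{t+\lambda_i^2},\qquad
\omega_i=\frac{\prod_j(\tau_j^2-\lambda_i^2)}{\prod_{l\ne i}(\lambda_l^2-\lambda_i^2)} .
\]
The numerator and the denominator of $\omega_i$ each have $K-i$ negative factors, so $\omega_i>0$. Define rational quadratic forms
\[
Q_i(y)=\omega_i\bigl(\norm y_2^2+\psi_{x(y)}(-\lambda_i^2)\bigr),\qquad0\le i\le K.
\]
They are positive definite because $\tau_j^2/\lvert\tau_j^2-\lambda_i^2\rvert\le1/(1-\xi^2)$. The zeros of $\phi$ cancel the poles of $\psi_{x(y)}$, so for unit $y$,
\begin{equation}\label{eq:pf}
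\phi(t)\bigl(1+\psi_{x(y)}(t)\bigr)=\sum_{i=0}^K\frac{Q_i(y)}{t+\lambda_i^2}.
\end{equation}
Multiplying by $t$ and letting $t\to\infty$ gives $\sum_iQ_i(y)=1$.

We can write $Q_i(y)=\norm{S_iy}_2^2$ with a rational rectangular matrix $S_i$ in polynomial time. Indeed, take an $LDL^\tp$ factorization and write each pivot $d_1/d_2$ as $d_1d_2/d_2^2$. Then expand $d_1d_2$ in binary, and note that a power of two is a sum of at most two squares.

The map $y\mapsto u_y=(S_0y,\dots,S_Ky)$ is thus a rational linear isometry. Let $B_1$ be a rational square matrix whose range is the image of $\mathbb L$. Let $A_1=\diag(\lambda_0I,\dots,\lambda_KI)$, with blocks matching those of $u_y$, and put $E_y=(I-u_yu_y^\tp)A_1$. By the matrix determinant lemma,
\[
\frac{\det(tI+E_y^\tp E_y)}{\det(tI+A_1^2)}=1-\sum_{i=0}^K\frac{\lambda_i^2Q_i(y)}{t+\lambda_i^2}=t\sum_{i=0}^K\frac{Q_i(y)}{t+\lambda_i^2}.
\]
Let $A_0$ be obtained from $A_1$ by replacing one copy each of $\lambda_0,\lambda_1,\dots,\lambda_K$ with $0,\tau_1,\dots,\tau_K$. Then $\det(tI+A_0^2)=t\phi(t)\det(tI+A_1^2)$, and \eqref{eq:det} follows from \eqref{eq:pf}.

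Finally let $A=\diag(I_{r-1},A_1)$ and $B=\diag(I_{r-1},B_1)$. We may choose $X$ of rank $r$ with $BX=\diag(I_{r-1},u_yu_y^\tp A_1)$, which proves ``$\le$'' in \eqref{eq:opt}. Conversely, let $\rank(X)\le r$. Take an $r$-dimensional subspace of the range of $B$ that contains the range of $BX$, and let $\Pi$ be the orthogonal projector onto it. By counting dimensions, this subspace contains a unit vector $w=(0,u_y)$ with $y\in\mathbb L$. Then
\[
(I-\Pi)(A-BX)=\diag(I_{r-1},E_y)-(\Pi-ww^\tp)A .
\]
The last term has rank at most $r-1$, and $\sigma_1(E_y)\le1$. By Mirsky's theorem \cite{Mirsky}, the right side has norm at least $\norm{E_y}_{\sigma,p}$. The left side has norm at most $\norm{A-BX}_{\sigma,p}$, which proves ``$\ge$''.
\end{proof}

\subsection{Schatten norms that are not even}

In this subsection $p=p_1/p_2$ is not even, with $p_1,p_2$ positive integers. Let $\chi\in\{1,-1\}$ be the sign of $\sin\pi s$. For an integer $\ell\ge2$ we take
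\begin{equation}\label{eq:nodes}
K=\ell^2,\qquad\xi=(1-1/\ell)^{p_2}.
\end{equation}
These nodes are spaced as in Newman's approximation of $\lvert x\rvert$ \cite{Newman}. The exponent $p_2$ makes $\xi^p$ rational. Let
\[
\mathbb V=\Bigl\{x\in\R^K:m_1(x)=\dots=m_a(x)=0,\ \sum\nolimits_jx_j\tau_j^p=0\Bigr\}.
\]
This subspace is defined over $\Q$ and has dimension at least $K-a-1$. For $x\in\mathbb V$ we have $\psi_x(t)=O(t^{-a-1})$ as $t\to\infty$, so we may define a quadratic form on $\mathbb V$ by
\[
\Gamma(x)=\frac{\lvert\sin\pi s\rvert}\pi\int_0^\infty t^{s-1}\psi_x(t)^2\,dt .
\]

\begin{lemma}[Second-order expansion]\label{lem:exp}
The form $\Gamma$ is the restriction to $\mathbb V$ of an explicit rational quadratic form. Suppose $x\in\mathbb V$, $\norm x_1\le\theta\le\frac13$, and $\det(tI+E^\tp E)=(1+\psi_x(t))\det(tI+A_0^2)$ with $A_0$ diagonal. Then
\[
\norm E_{\sigma,p}^p=\norm{A_0}_{\sigma,p}^p-\frac{\chi s}2\,\kappa\,\Gamma(x)\qquad\text{for some }\kappa\in[1-\theta,1+\theta].
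\]
\end{lemma}

\begin{proof}
For $0<z<1$ and $\tau\ge0$ we have the standard integrals
\[
\frac{\sin\pi z}\pi\int_0^\infty\frac{t^{z-1}\tau^2}{t+\tau^2}\,dt=\tau^{2z}
=\frac{z\sin\pi z}\pi\int_0^\infty t^{z-1}\log\Bigl(1+\frac{\tau^2}t\Bigr)\,dt .
\]
By linearity and partial fractions they give
\begin{align}
\frac{\sin\pi z}\pi\int_0^\infty t^{z-1}\psi_x\,dt&=\sum_jx_j\tau_j^{2z},\label{eq:M1}\\
\frac{\sin\pi z}\pi\int_0^\infty t^{z-1}\psi_x^2\,dt&=(1-z)\sum_jx_j^2\tau_j^{2z}+\sum_{i\ne j}x_ix_j\frac{\tau_j^2\tau_i^{2z}-\tau_i^2\tau_j^{2z}}{\tau_j^2-\tau_i^2},\label{eq:M2}\\
\frac{z\sin\pi z}\pi\int_0^\infty t^{z-1}\log(1+\psi_x)\,dt&=\sum_i\sigma_i(E)^{2z}-\sum_i\sigma_i(A_0)^{2z}.\label{eq:M3}
\end{align}
For $x\in\mathbb V$, both sides of each identity are analytic in the strip $0<\operatorname{Re}z<a+1$. So all three hold at $z=s$. Identity \eqref{eq:M2} then proves the first assertion, and the integral in \eqref{eq:M1} vanishes. The second assertion follows from \eqref{eq:M3} and the bound $\lvert\log(1+\psi)-\psi+\psi^2/2\rvert\le\theta\psi^2/2$, valid for $\lvert\psi\rvert\le\theta\le\frac13$.
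\end{proof}

The next estimate is what makes the lower bound match Theorem~\ref{thm:upper}. The space $\mathbb V$ has dimension about $\ell^2$, yet $\Gamma$ loses only $O(\ell)$ digits on it.

\begin{lemma}[Root-exponential conditioning]\label{lem:cond}
There is a constant $c_1$, depending only on $p$, such that $\Gamma(x)\ge e^{-c_1\ell}\norm x_1^2$ for all $x\in\mathbb V$.
\end{lemma}

\begin{proof}
Let $H$ be the positive definite matrix with entries $1/(\tau_i+\tau_j)$. By Cauchy's determinant formula,
\[
(H^{-1})_{ii}=2\tau_i\prod_{j\ne i}\Bigl(\frac{\tau_i+\tau_j}{\tau_i-\tau_j}\Bigr)^2\le2\prod_{d\ge1}\Bigl(\frac{1+\xi^{2d}}{1-\xi^{2d}}\Bigr)^4 .
\]
Since $\xi^2\le e^{-1/\ell}$,
\[
\sum_{d\ge1}\log\frac{1+\xi^{2d}}{1-\xi^{2d}}=\sum_{m\text{ odd}}\frac2{m(\xi^{-2m}-1)}\le\sum_{m\text{ odd}}\frac{2\ell}{m^2}=\frac{\pi^2\ell}4 .
\]
So the least eigenvalue of $H$ is at least $1/\tr(H^{-1})\ge e^{-\pi^2\ell}/(2K)$.

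Let $\norm x_1=1$, so that $\norm x_2^2\ge1/K$. By \eqref{eq:nodes} we have $\tau_K\ge e^{-4p_2\ell}$. Identity \eqref{eq:M2} at $z=\frac12$ gives
\[
\int_0^\infty t^{-1/2}\psi_x^2\,dt=\pi\sum_{i,j}\frac{x_i\tau_i\,x_j\tau_j}{\tau_i+\tau_j}\ge\frac{\tau_K^2e^{-\pi^2\ell}}{K^2}\ge e^{-c_2\ell}
\]
for a constant $c_2>0$. Let $R=36e^{2c_2\ell}$. As $\lvert\psi_x(t)\rvert\le\min(1,1/t)$, the part of this integral outside $[1/R,R]$ is at most $3R^{-1/2}=\frac12e^{-c_2\ell}$. On $[1/R,R]$ we have $t^{s-1}\ge R^{1/2-s}t^{-1/2}$, because $s\ge\frac12$. Hence
\[
\Gamma(x)\ge\frac{\lvert\sin\pi s\rvert}{2\pi}R^{1/2-s}e^{-c_2\ell}\ge e^{-c_1\ell}.\qedhere
\]
\end{proof}

We now assemble the reduction.

\begin{proposition}[Reduction from cliques]\label{prop:red}
Fix $r\ge1$ and a rational $p\in[1,\infty)$ that is not even. Let $\mathcal G$ be a graph with $N$ vertices and let $2\le k\le N$. In time polynomial in $N$ one can construct rational matrices $A,B$, with $A$ diagonal and $0\preceq A\preceq I$, and rational numbers $T$ and
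\[
\Lambda\ge N^{-O(1)}e^{-O(\sqrt k)},
\]
such that $\opt_p(A,B,I)^p\le T$ if $\mathcal G$ has a $k$-clique, and $\opt_p(A,B,I)^p\ge T+\Lambda$ otherwise.
\end{proposition}

\begin{proof}
Take $\mathbb L$, $g$, $\gamma$ from Lemma~\ref{lem:clique}(a) if $\chi=1$, and from Lemma~\ref{lem:clique}(b) if $\chi=-1$. Put $\theta=\gamma/8$. Let $\ell$ be the least positive integer with $\ell^2\ge k+a+4$, so that $\dim\mathbb V\ge k+3$.

By Gram--Schmidt over $\Q$ and rational rescaling, find rational $\Gamma$-orthogonal vectors $x^{(1)},\dots,x^{(k+3)}\in\mathbb V$ with $1\le\Gamma(x^{(j)})\le1+\theta$. Define
\[
x(y)=\delta\sum_{j=1}^{k+3}g_j(y)\,x^{(j)},\qquad\delta=\frac\theta{\ell\sum_j\norm{x^{(j)}}_1}.
\]
Lemma~\ref{lem:cond} gives $\norm{x^{(j)}}_1\le e^{O(\ell)}$, so $\delta\ge\theta e^{-O(\sqrt k)}$. For unit $y$ we have $\norm{x(y)}_1\le\theta/\ell<1-\xi^2$. Let $A,B,A_0$ be given by Proposition~\ref{prop:real}. The number $T_0=\norm{A_0}_{\sigma,p}^p$ is rational, and Lemma~\ref{lem:exp} gives
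\[
\norm{E_y}_{\sigma,p}^p=T_0-\frac{\chi s\delta^2}2\,\kappa_y\norm{g(y)}_2^2,\qquad1-\theta\le\kappa_y\le(1+\theta)^2 .
\]
Put $\Lambda=2s\delta^2\theta$, and minimize over $y$ using \eqref{eq:opt}.

If $\chi=1$, let $T=T_0-s\delta^2(1-\theta)/2$. With a clique the minimum is at most $T$. Without one, $\kappa_y\norm{g(y)}_2^2\le(1+\theta)^2(1-8\theta)\le1-5\theta$, so the minimum is at least $T+\Lambda$.

If $\chi=-1$, let $T=T_0$. With a clique the minimum is $T$. Without one, $\kappa_y\norm{g(y)}_2^2\ge8\theta(1-\theta)\ge4\theta$, so the minimum is again at least $T+\Lambda$.
\end{proof}

Two observations connect this to $\Near(p,r)$ and to ETH. First, $\opt_p^p\le\norm A_{\sigma,p}^p\le n$ and $(1+\varepsilon)^p\le1+2^p\varepsilon$. So if
\begin{equation}\label{eq:eps}
\varepsilon\le\Lambda/(2^{p+1}n),
\end{equation}
then any solution $X$ of $\Near(p,r)$ has $\norm{A-BX}_{\sigma,p}^p\le T+\Lambda/2$ when there is a clique. Evaluating this norm numerically decides the clique problem.

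Second, we recall the standard passage from colorings to cliques \cite{CHKX,Cygan}. Given a graph with $\nu$ vertices and $k\ge2$, add isolated vertices and split the vertex set into $k$ groups of size $\lceil\nu/k\rceil$. Form a graph $\mathcal G$ with one vertex for each assignment of three colors to the members of one group. Join two assignments if they belong to different groups and together color those groups properly. Then $\mathcal G$ has
\begin{equation}\label{eq:color}
N=k\,3^{\lceil\nu/k\rceil}
\end{equation}
vertices, and it has a $k$-clique if and only if the given graph is $3$-colorable.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $r\ge1$ and a rational $p\in[1,\infty)$ that is not even. The following hold for $\Near(p,r)$, even when restricted to $C=I$ and diagonal $A$.
\begin{enumerate}[\upshape(i)]
\item It is NP-hard when $\varepsilon$ is written in binary.
\item It cannot be solved in time $(b/\varepsilon)^{O(1)}$ unless $\mathrm{FPT}=\mathrm W[1]$.
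\item Under ETH there are $c,c'>0$ such that it cannot be solved in time $O(e^{c\log^3n})$ on instances with $\varepsilon=1/n$ and $b\le n^{c'}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:red} and \eqref{eq:eps}, the $k$-clique problem reduces to $\Near(p,r)$ with $b=N^{O(1)}$ and $1/\varepsilon=N^{O(1)}e^{O(\sqrt k)}$. This proves (i). An algorithm as in (ii) would decide the $k$-clique problem in time $e^{O(\sqrt k)}N^{O(1)}$, which proves (ii).

For (iii), start from a graph with $\nu\ge2$ vertices. Put $m=\lceil\nu^{1/3}\rceil$ and use \eqref{eq:color} with $k=m^2$. Then $N\le m^23^m$ and $\sqrt k=m$. So the resulting instance has bit length $e^{O(m)}$, and \eqref{eq:eps} holds for some $\varepsilon\ge e^{-O(m)}$.

Pad $A$ and $B$ with zeros to order $n'=2^{c_3m}$, keeping $C=I$, where the integer constant $c_3$ is large enough that $n'\ge\max(n,1/\varepsilon)$. This does not change $\opt_p$. The new bit length is $(n')^{O(1)}$, and accuracy $1/n'$ suffices. Since $\log^3n'=O(\nu)$, an algorithm as in (iii), followed by evaluation of its output, would decide $3$-colorability in time $\exp(O(c\nu)+O(\nu^{1/3}))$. Here the implied constants do not depend on $c$. For small $c$ this contradicts ETH.
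\end{proof}

\subsection{Even Schatten norms}

For even $p$ the factor $\sin\pi s$ vanishes, and the norm sees only the first $s$ coefficients in \eqref{eq:moments}. These still have room for a number of quadratic forms proportional to $p$.

\begin{theorem}[Lower bound for even $p$]\label{thm:even}
Fix $r\ge1$. Under ETH there is a $c>0$ such that, for every sufficiently large even $p$, the problem $\Near(p,r)$ cannot be solved in time $O((b+\log(1/\varepsilon))^{cp})$. This holds even for $C=I$ and diagonal $A$.
\end{theorem}

\begin{proof}
Let $k=\lfloor p/12\rfloor-4$. The interval $(s/3,s/2)$ contains distinct integers $i_1,\dots,i_{k+3}$. Take $K=s$ and $\xi=\frac12$. The map $x\mapsto(m_1(x),\dots,m_s(x))$ is invertible over $\Q$, by Vandermonde's determinant. So we may define $x^{(j)}$ by
\[
m_{i_j}(x^{(j)})=1,\qquad m_{s-i_j}(x^{(j)})=(-1)^{s-1},\qquad m_i(x^{(j)})=0\ \text{ for all other }i\le s .
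\]
Given a graph with $N$ vertices, take $\mathbb L$ and $g$ from Lemma~\ref{lem:clique}(a). Apply Proposition~\ref{prop:real} to $x(y)=\delta\sum_jg_j(y)x^{(j)}$, where $\delta=1/(2\sum_j\norm{x^{(j)}}_1)$.

Write $\psi=\psi_{x(y)}$. The coefficient of $t^{-s}$ is $0$ in $\psi$ and is $2(-1)^{s-1}\delta^2\norm{g(y)}_2^2$ in $\psi^2$. It is $0$ in all higher powers of $\psi$, because $m_i(x(y))=0$ for $i\le s/3$. The coefficient of $t^{-s}$ in $\log\det(I+E^\tp E/t)$ is $(-1)^{s-1}\norm E_{\sigma,p}^p/s$. Taking logarithms in \eqref{eq:det} therefore gives
\[
\norm{E_y}_{\sigma,p}^p=\norm{A_0}_{\sigma,p}^p-s\delta^2\norm{g(y)}_2^2 .
\]
So $\opt_p^p$ detects a $k$-clique with gap $\Lambda=s\delta^2\gamma$, and we choose $\varepsilon$ by \eqref{eq:eps}.

For fixed $p$, this reduction and the evaluation of the output take polynomial time, with degree independent of $p$. An algorithm as in the statement would thus decide the $k$-clique problem in time $O(N^{c_4(cp+1)})$, where $c_4$ is independent of $p$ and $c$. By \eqref{eq:color}, it would decide $3$-colorability in time $O(3^{c_4(cp+1)\nu/k})$. Since $k\ge p/13$ for large $p$, this contradicts ETH when $c$ is small and $p$ is large.
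\end{proof}

\section{Iterative solutions}\label{sec:iter}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the best worst-case convergence rate in the following sense.

\begin{corollary}[Best possible rate]\label{cor:rate}
Fix $r\ge1$ and a rational $p\in[1,\infty)$ that is not even. Consider methods that compute, in time $(bj)^{O(1)}$, a rational $j$th iterate $X_j$ of rank at most $r$ with
\[
\norm{A-BX_jC}_{\sigma,p}\le\bigl(1+b^{O(1)}e^{-(\log j)^\kappa}\bigr)\opt_p .
\]
Such a method exists for $\kappa=1/3$. Under ETH, none exists for $\kappa>1/3$.
\end{corollary}

\begin{proof}
Let $\varepsilon_j=n\exp(-(\log j)^{1/3})$. If $\varepsilon_j\le\frac12$, run Algorithm~\ref{alg} with some $\varepsilon\in[\varepsilon_j/2,\varepsilon_j]$. This takes time $(bj)^{O(1)}$. Otherwise run it with $p=2$ and $\varepsilon=\frac12$. In the Schatten $p$-norm the output is then within a factor $\frac32\sqrt n\le3\sqrt n\,\varepsilon_j$ of optimal, which suffices.

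Conversely, let $\kappa>1/3$. On instances with $b\le n^{c'}$, the method would reach accuracy $1/n$ with $\log j=O((\log n)^{1/\kappa})=o(\log^3n)$. This contradicts Theorem~\ref{thm:lower}(iii).
\end{proof}

The convergence theorem \cite[Theorem~5.3]{WLL} gives no quantitative rate, but it asserts convergence to a global minimizer from any starting point, also under a rank constraint. Its proof uses an optimality condition that requires a convex feasible set. Under a rank constraint the conclusion can fail.

\begin{example}
Run \cite[Algorithm~3]{WLL} with $p=1$, $r=1$, $B=C=I$, any $\mu>0$, and
\[
A=\tfrac1\mu\diag(3,2),\quad X_0=\tfrac1\mu\diag(0,2),\quad Y_0=\tfrac1\mu\diag(3,0),\quad\Delta_0=\tfrac1\mu\diag(1,0).
\]
The $X$-update takes the best rank-one approximation of $A-Y_0+\Delta_0=\frac1\mu\diag(1,2)$, which is $X_0$. The $Y$-update shrinks the singular values of $A-X_0+\Delta_0=\frac1\mu\diag(4,0)$ by $1/\mu$, which gives $Y_0$. The correction $\Delta_0$ is unchanged. So the iteration stays at objective value $3/\mu$, while the minimum is $2/\mu$.
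\end{example}

Corollary~\ref{cor:rate} shows that, under ETH, no efficient choice of starting point or of $\mu$ can supply a polynomial rate for this iteration when $p$ is not even.

\section{Conclusion}

At fixed rank and for rational $p\in[1,\infty)$, generalized matrix nearness can be solved to high accuracy in polynomial time exactly when $p$ is even, unless $\mathrm P=\mathrm{NP}$. For other $p$, the cube in the running time has a simple source. At a precision of $L$ digits the Schatten norm depends on about $L^2$ quadratic forms, and each of them can carry about $L$ bits of a combinatorial problem. Since matrix rank is a special case of Kronecker rank, our lower bounds also apply to the Schatten norm version of the Kronecker rank problem in \cite{WLL}.

Algorithm~\ref{alg} serves to show that the lower bounds are sharp, and we do not propose it for practical use. Our bounds match as functions of $n/\varepsilon$. We have not determined whether the dimension can be removed from the exponent, that is, whether time $\exp(O(\log^3(1/\varepsilon)))\,b^{O(1)}$ suffices.

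\end{document}
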